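# Folding kinetics of proteins with multiple pathways: generic identifiability of transition rates from extinction times and maximal sites

Claude

*Autonomous unpublished manuscript*

**Keywords:** extinction times, kinetic networks, protein folding kinetics, identifiability, inverse spectral problems

## Abstract

A protein whose \(N\) domains can unfold in any order has \(2^N\) configurations, while a pulling experiment reports a single reaction coordinate. Zhou and Fok recovered the rates of a birth-death chain from two numbers per excursion away from the folded state: the extinction time and the maximal site. They left open the case of branches and loops. We show that these observations generically suffice for the full \(2^N\)-state model. For all rates obeying detailed balance, outside a set of measure zero, their joint law and the total rate of leaving the folded state determine every rate, up to relabeling the domains. The result holds for any reaction coordinate that increases when a domain unfolds, and more generally for all networks satisfying a disjoint-path condition. The graph is determined too, among reversible models with no more parameters in which every transition changes the coordinate and every state but the folded one can lower it. For fixed generic rates, moment matching from \(L\) excursions converges at rate \(L^{-1/2}\). Without detailed balance, and with the number of unfolded domains as coordinate, generic values of all \(N2^N\) rates are determined up to finitely many alternatives.

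## 1. Introduction

A central aim of single-molecule experiments is to learn the energy landscape of a protein: its metastable configurations, the transitions between them, and the rates of those transitions. In force-clamp Atomic Force Microscopy, this information has to be extracted from one number, the extension of the molecule, as it changes in time.

Zhou and Fok [1] proposed an economical summary of such a trace. Each time the protein leaves its folded state, one records the extinction time \(\tau\) needed to return and the maximal site \(n\), the largest value taken by the reaction coordinate in between. They proved that these data determine all rates when the coordinate is a birth-death chain. In their conclusions they raised the problem of bifurcations and loops, which represent multiple unfolding pathways.

Loops are the normal situation for a protein with several domains. If the domains differ and can unfold in any order, a configuration is a subset of \(\{1,\dots,N\}\), and the configurations form an \(N\)-dimensional cube. The number of unfolded domains is then usually not a Markov process. A general landscape assigns a free energy to each configuration and a barrier to each edge, which gives
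\[
2^N-1+N2^{N-1} \tag{1.1}
\]
parameters. The pair \((\tau,n)\) does not say which domains unfolded, in what order, or how often.

In this paper we prove that the law of \((\tau,n)\) nevertheless determines a generic landscape. The total rate \(\kappa\) of leaving the folded state has no effect on excursions, so it is included in the data. Its reciprocal is the mean waiting time between excursions. There are three main results.

- Under detailed balance, generic rates are uniquely determined on every *linked* network (section 2), a class that includes the cube. The graph is also determined, among networks with no more parameters (theorem 1).
- At generic reversible rates on a linked network, finitely many moments give a locally Lipschitz inverse, and moment matching is consistent at the parametric rate (theorem 2 and corollary 2).
- On the cube, with \(n\) counting unfolded domains, generic rates without detailed balance are determined up to finitely many alternatives (theorem 3).

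These are statements about identifiability. They use higher moments than the means used in [1], and we do not bound the required sample size as a function of \(N\).

The proof of uniqueness starts from a count. The law of \(\tau\) on the event \(n\le k\) has one decay rate for each configuration with \(1,\dots,k\) unfolded domains. Summed over \(k\), the number of decay rates is exactly (1.1) minus \(N\). We show that they locally fix the symmetrized generator, apart from its \(N\) couplings to the folded state. We then use the amplitudes to exclude all other solutions, one level at a time.

### 1.1. Network inference: existing methods

A single extinction time distribution with \(\nu\) transient states contains at most \(2\nu-1\) parameters, and its Markov representations are not unique [2]. Radulescu and co-authors [3] solve the inverse problem algebraically for models with that many rates. The cube exceeds this bound for every \(N\ge2\). Short-time asymptotics of first-passage distributions give partial information about a network, such as the length of a shortest pathway [4].

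Other methods use richer observations. The theory of aggregated Markov processes [5–7] starts from the law of the entire trace, including correlations between successive dwell times. Models with no transitions inside an observed class appear there as canonical forms. Generators and graphs can also be recovered from hitting or passage data at suitable sets of individually observed states [8, 9]. Pemmasani [10] describes what is determined by the joint law of the occupation times of all states. In our setting only the folded state needs to be individually recognizable, and only two numbers are kept per excursion.

The closest work in linear algebra concerns the spectra of all leading principal submatrices of a matrix [11, 12]. Maciążek and Smilansky [12] reconstruct a symmetric matrix from these spectra and additional signs, and show that most of the signs are generically unnecessary for banded matrices. In that construction, as in [1], each step adds one state. On the cube, step \(k\) adds \(\binom Nk\) states at once, and the rates at one level are found with the help of data from all higher levels.

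We borrow one idea from Connelly's work on rigid frameworks [13]: a second solution at a generic point extends to a smooth family of second solutions, which can be differentiated.

## 2. Governing equations for the kinetic network

A *network* \(G\) is a finite graph with states \(\{0\}\cup V\) and edges \(E\), together with a level function \(h\) such that \(h(0)=0\) and \(h(V)=\{1,\dots,K\}\). We always assume:

**(N1)** Adjacent states have different levels.

**(N2)** Every state in \(V\) has a neighbor of lower level.

Many states may share a level, and edges may skip levels. A real-valued reaction coordinate is put in this form by ranking its values. An *isomorphism* of networks is a graph isomorphism that preserves levels.

Each edge \(uv\) carries two positive rates \(q_{uv}\) and \(q_{vu}\), and \(\kappa=\sum_v q_{0v}\). The rates are *reversible* if they obey detailed balance, \(\pi_uq_{uv}=\pi_vq_{vu}\), for some positive \(\pi\). Reversible rates have
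\[
p(G)=|V|+|E|
\]
free parameters. An excursion begins when the chain leaves \(0\) and ends when it returns. Its duration is \(\tau\) and its highest level is \(n\). By (N2), \(n\) takes each value \(1,\dots,K\) with positive probability.

A path is *rising* if its levels strictly increase.

**Definition.** A network is *linked* if the following holds for each \(u\in V\). If \(u\) has \(m\) higher neighbors, then there are \(m\) rising paths of positive length from \(u\), pairwise disjoint except at \(u\), that end on \(m\) different levels.

The *\(N\)-cube* has the subsets of \(\{1,\dots,N\}\) as states, with \(0=\emptyset\). Two states are adjacent if they differ in one element.

**Lemma 1.** *The \(N\)-cube is a linked network for every level function that strictly increases when an element is added.*

**Proof.** Conditions (N1) and (N2) are clear. Let \(i_1<\dots<i_m\) be the elements missing from \(u\). For \(1\le l\le m\), take the path
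\[
\gamma_l:\quad u,\quad u\cup\{i_l\},\quad u\cup\{i_{l-1},i_l\},\quad\dots,\quad u\cup\{i_1,\dots,i_l\}. \tag{2.1}
\]
The largest element added along \(\gamma_l\) is always \(i_l\), so the paths are disjoint except at \(u\). Their endpoints are strictly nested, so they have different levels. ∎

### 2.1. Extinction times and resolvents

Let \(Q\) be the generator. For any matrix \(X\) indexed by states, let \(X[j,k]\) be its principal submatrix on levels \(j,\dots,k\). Let \(\nu_k\) be the number of states on levels \(1,\dots,k\).

The matrix \(Q[1,k]\) generates the chain killed on leaving these levels, and an excursion starts at \(u\) with probability \(q_{0u}/\kappa\). Hence
\[
f_k(s):=\kappa\,\mathbb E[e^{-s\tau};\,n\le k]=\sum_{u,v}q_{0u}\,\big((s-Q[1,k])^{-1}\big)_{uv}\,q_{v0}. \tag{2.2}
\]
Since \(f_K(0)=\kappa\), knowing \(f_1,\dots,f_K\) is equivalent to knowing \(\kappa\) and the law of \((\tau,n)\). We call these the *data*. We also use the moment vector
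\[
\Phi=\big(\kappa\,\mathbb E[\tau^i;\,n\le k]\big)_{1\le k\le K,\ 0\le i<2\nu_k}. \tag{2.3}
\]
The statistics of [1] correspond to \(i=0,1\).

On a given network, \(\Phi\) determines the data. Indeed, the difference of two functions \(f_k\) has a numerator of degree less than \(2\nu_k\), so it is zero if it vanishes to order \(2\nu_k\) at \(s=0\). The same argument applies to first-order variations, denoted by \(\delta\):
\[
\delta\Phi=0\iff \delta f_k\equiv0\ \text{ for all }k. \tag{2.4}
\]

For reversible rates, put \(a_{uv}=\sqrt{q_{uv}q_{vu}}\) and \(d_v=Q_{vv}\). Let \(H\) be the symmetric matrix with entries \(a_{uv}\) on edges, \(H_{vv}=d_v\) for \(v\in V\), and all other entries zero, including \(H_{00}\). Write \(x=(d,a)\in\mathbb R^{p}\), where \(p=p(G)\). Let \(b_k\) be the vector \((H_{v0})\) restricted to levels \(1,\dots,k\).

**Lemma 2.** *The map \(q\mapsto x\) is a bijection from the reversible rates onto the open set*
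\[
\Omega=\{x:\ a_e>0\text{ for all }e\in E,\ \ H[1,K]\text{ is negative definite}\}.
\]
*Its inverse is rational, and*
\[
f_k(s)=b_k^T(s-H[1,k])^{-1}b_k. \tag{2.5}
\]

**Proof.** With \(\psi_v=\sqrt{\pi_v/\pi_0}\), detailed balance gives
\[
q_{uv}=a_{uv}\psi_v/\psi_u. \tag{2.6}
\]
This proves (2.5). It also shows that \(H[1,K]\) is similar to \(Q[1,K]\), whose eigenvalues have negative real parts because absorption at \(0\) is certain. So \(x\in\Omega\). The vanishing of the row sums of \(Q\) on \(V\) reads
\[
\psi|_V=(-H[1,K])^{-1}b_K,\qquad \psi_0=1. \tag{2.7}
\]

Conversely, let \(x\in\Omega\). The matrix \((-H[1,K])^{-1}=\int_0^\infty e^{tH[1,K]}dt\) is nonnegative, and is positive on each connected component of \(V\). Each component is adjacent to \(0\). Thus (2.7) defines a positive vector, and (2.6) gives reversible rates with parameters \(x\). ∎

### 2.2. Generic rates

A property holds for *generic* parameters if it holds outside the zero set of a nonzero polynomial. The exceptions then have measure zero and are nowhere dense. We use the following facts about semialgebraic sets [14].

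**(S1)** Sets defined by polynomial inequalities and real quantifiers are semialgebraic. A semialgebraic subset of \(\mathbb R^p\) either has an interior point, or has dimension less than \(p\) and lies in the zero set of a nonzero polynomial.

**(S2)** If the projection of a semialgebraic set \(Z\subset\mathbb R^p\times\mathbb R^{p'}\) to \(\mathbb R^p\) has an interior point, then \(Z\) contains the graph of a \(C^1\) map on a nonempty open subset of \(\mathbb R^p\).

**(S3)** A semialgebraic map does not increase dimension, and preserves it if its fibers are finite. A discrete semialgebraic set is finite. A nonempty semialgebraic set \(S\) satisfies \(\dim(\overline S\setminus S)<\dim S\).

A map is an *immersion* at a point if its differential there is injective.

**Lemma 3.** *Let \(\Phi\) be a rational map on an open semialgebraic subset of \(\mathbb R^p\) that is generically an immersion. If \(Y\) is semialgebraic and \(\dim Y<p\), then \(\Phi(x)\notin Y\) for generic \(x\).*

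**Proof.** On the set where \(\Phi\) is an immersion its fibers are discrete, hence finite. By (S3), the part of \(\Phi^{-1}(Y)\) in that set has dimension less than \(p\). ∎

## 3. Inference of the transition rates

Except in section 3.4, all rates in this section are reversible.

### 3.1. Local inference from decay rates

Call \(x\) *cyclic* if, for each \(k\), the matrix \(H[1,k]\) has simple spectrum and no eigenvector orthogonal to \(b_k\). With eigenvalues \(\theta_i\) and orthonormal eigenvectors \(\xi_i\),
\[
f_k(s)=\sum_{i=1}^{\nu_k}\frac{\langle b_k,\xi_i\rangle^2}{s-\theta_i}, \tag{3.1}
\]
so \(f_k\) then has exactly \(\nu_k\) poles.

Call \(x\) *regular* if it is cyclic, every \(H[j,k]\) with \(1\le j\le k\le K\) has simple spectrum, and for each \(j\ge1\) the map
\[
H[j,K]\ \longmapsto\ \big(\det(s-H[j,k])\big)_{k=j,\dots,K} \tag{3.2}
\]
is an immersion at \(H[j,K]\). The variables in (3.2) are the \(d_v\) and \(a_e\) belonging to levels \(j,\dots,K\).

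**Lemma 4.** *On any network, generic \(x\) is cyclic. On a linked network, generic \(x\) is regular. The map \(\Phi\) is an immersion at every regular \(x\in\Omega\).*

**Proof.** Each condition in the two definitions says that a polynomial is nonzero or that a polynomial matrix has full rank. For cyclicity, use the matrix with columns \(H[1,k]^ib_k\), \(0\le i<\nu_k\). It is therefore enough to verify each condition at one point of \(\mathbb R^p\), which need not lie in \(\Omega\). Simplicity of the spectra holds at any diagonal matrix with distinct entries.

**Weak coupling expansion.** Take distinct \(d_v\), and replace each \(a_{vw}\) by \(t^{|h(v)-h(w)|}a_{vw}\), with \(t\) small. Fix \(j\), a state \(u\) with \(h(u)\ge j\), and \(k\ge h(u)\). Let \(\theta_{u,k}\) be the eigenvalue of \(H[j,k]\) near \(d_u\). Let \(\xi^k\) be its eigenvector, normalized by \(\xi^k(u)=1\). Both are analytic in \((t,d,a)\). Below, \(O(t)\) means \(t\) times an analytic function of \((t,d,a)\).

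For \(v\ne u\), the eigenvalue equation is
\[
\xi^k(v)=(\theta_{u,k}-d_v)^{-1}\sum_{w\neq v}H_{vw}\,\xi^k(w).
\]
Iteration expresses \(\xi^k(v)\) as a convergent sum over walks from \(u\) to \(v\) that do not revisit \(u\). The power of \(t\) on a walk is the total variation of its level. Therefore
\[
\xi^k(v)=t^{|h(v)-h(u)|}\big(\varphi_{uv}+O(t)\big),\qquad
\varphi_{uv}=\sum\ \prod_{i=1}^{r}\frac{a_{v_{i-1}v_i}}{d_u-d_{v_i}}, \tag{3.3}
\]
where the sum is over paths \(u=v_0,\dots,v_r=v\) with strictly monotone levels. In particular \(\varphi_{uu}=1\).

**Cyclicity.** For \(j=1\), equation (3.3) gives
\[
\langle b_k,\xi^k\rangle=t^{h(u)}\Big(\sum_{1\le h(v)\le h(u)}a_{0v}\varphi_{uv}+O(t)\Big).
\]
Choose all \(a_e>0\), and choose the \(d_v\) to increase with the level. Each falling path from \(u\) to \(0\) then contributes a positive term, and (N2) provides such a path. So \(x\) is cyclic for small \(t\neq0\).

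**Eigenvalue shifts.** Let \(k>h(u)\), and extend \(\xi^{k-1}\) by zero to level \(k\). The vector \((H[j,k]-\theta_{u,k-1})\xi^{k-1}\) is supported on level \(k\). By (3.3), its entry at \(v\) is
\[
t^{k-h(u)}\Big(\sum_{h(u)\le h(w)<k}\varphi_{uw}a_{wv}+O(t)\Big)=t^{k-h(u)}\big((d_u-d_v)\varphi_{uv}+O(t)\big).
\]
Take the inner product with \(\xi^k\). Since \(\langle\xi^k,\xi^{k-1}\rangle=1+O(t)\), we obtain
\[
\theta_{u,k}-\theta_{u,k-1}=t^{2(k-h(u))}\big(R_{u,k}+O(t)\big),\qquad
R_{u,k}=\sum_{h(v)=k}(d_u-d_v)\varphi_{uv}^2. \tag{3.4}
\]
Also \(\theta_{u,h(u)}=d_u+O(t)\).

Thus an invertible linear change of the eigenvalue coordinates turns the map \((d,a)\mapsto(\theta_{u,k})\) into
\[
(d,a)\longmapsto(d_u,R_{u,k})+O(t).
\]
Simple eigenvalues are local coordinates for characteristic polynomials. It therefore suffices to show that \((d,a)\mapsto(d_u,R_{u,k})\) is an immersion somewhere.

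**Triangular structure.** Apart from \(d\), the quantity \(R_{u,k}\) involves only edges rising from \(u\) and edges with both ends above level \(h(u)\). By downward induction on the level, it is enough that each matrix
\[
J_u=\big(\partial R_{u,k}/\partial a_{uw}\big),\qquad k>h(u),\quad w\text{ a higher neighbor of }u,
\]
has full column rank. These are again rank conditions with rational entries, so they may be checked at a different point for each \(u\).

Let \(\gamma_1,\dots,\gamma_m\) be the paths in the definition of a linked network, ending on levels \(k_1<\dots<k_m\). Their first edges \(uw_1,\dots,uw_m\) are all the edges rising from \(u\). Set \(a_e=1\) on the remaining edges of the paths and \(a_e=0\) off the paths. By disjointness,
\[
R_{u,k}=\sum_{i=1}^m r_{k,i}\,a_{uw_i}^2,
\]
where \(r_{k,i}\ne0\) exactly when \(\gamma_i\) visits level \(k\). At \(a_{uw_i}=1\), the rows \(k_1,\dots,k_m\) of \(J_u\) form a triangular matrix with nonzero diagonal. Hence generic \(x\) is regular.

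**Immersion.** Let \(x\) be regular and \(\delta\Phi=0\). By (2.4) and (3.1), all eigenvalues of the matrices \(H[1,k]\) and all the numbers \(\langle b_k,\xi_i\rangle\) have zero variation. The immersion property of (3.2) for \(j=1\) gives \(\delta H[1,K]=0\). Then \(\langle\delta b_K,\xi_i\rangle=0\) for every \(i\), so \(\delta b_K=0\). ∎

### 3.2. Uniqueness of the network and its rates

Lemma 4 excludes nearby solutions. We now exclude distant solutions and other graphs.

**Theorem 1.** *Let \(G\) be a linked network. Generic reversible rates \(q\) on \(G\) have the following property. Let \(G'\) be any network, linked or not, with \(p(G')\le p(G)\). Let \(q'\) be any reversible rates on \(G'\) with the same \(\kappa\) and the same law of \((\tau,n)\). Then an isomorphism from \(G'\) to \(G\) carries \(q'\) to \(q\).*

**Proof.** There are finitely many candidates \(G'\), so fix one. It must have the same \(K\). Primes denote quantities belonging to \(G'\).

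Let \(Z\subset\Omega\times\Omega'\) consist of the pairs \((x,x')\) that have the same data but are not related by an isomorphism. This set is semialgebraic. By (S1), we must show that its projection to \(\Omega\) has no interior point. Suppose that it has one.

**A smooth family of second solutions.** By (S2), \(Z\) contains the graph of a \(C^1\) map \(\sigma\) on an open set. By lemma 4, we may assume that this set consists of regular points. The moments \(\Phi(x)\) are a smooth function of \(\sigma(x)\), and \(\Phi\) is an immersion. So \(\sigma\) is an immersion. Since \(p(G')\le p(G)\), it is a local diffeomorphism.

Inverting \(\sigma\), we obtain a connected open set \(O\subset\Omega'\) and a \(C^1\) map \(x'\mapsto x\) on \(O\), with \((x,x')\in Z\) and \(x\) regular. After shrinking \(O\), every \(x'\in O\) is cyclic, by lemma 4.

Compare poles and residues in (3.1). We find that \(\nu_k=\nu_k'\) and that \(H[1,k]\) and \(H'[1,k]\) have the same eigenvalues. We can also choose signs so that
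\[
\langle b_k,\xi_i\rangle=\langle b_k',\xi_i'\rangle>0.
\]
Write \(e_v\) for the coordinate vector of a state \(v\). Define \(U_k\) by \(U_k\xi_i'=\xi_i\) and \(U_ke_0=e_0\). Then \(U_k\) is orthogonal, is \(C^1\) in \(x'\), and satisfies
\[
U_kH'[0,k]=H[0,k]\,U_k. \tag{3.5}
\]

**Induction on the level.** We prove the following statement for \(j=1,\dots,K+1\).

> There is a level-preserving bijection \(\iota\) from the states of \(G'\) below level \(j\) to those of \(G\) such that, throughout \(O\), \(U_ke_{u'}=e_{\iota u'}\) whenever \(h'(u')<j\) and \(k\ge h'(u')\).

For \(j=1\) this holds by definition. Assume it for some \(j\le K\). For \(k\ge j\), the map \(U_k\) restricts to an orthogonal map \(W_k\) between the coordinate spaces of levels \(j,\dots,k\). Let \(P_k\) denote restriction of a vector to those levels. Equation (3.5) gives
\[
W_kH'[j,k]=H[j,k]\,W_k, \tag{3.6}
\]
\[
W_kP_kH'e_{u'}=P_kHe_{\iota u'}\qquad\text{if }h'(u')<j. \tag{3.7}
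\]

Take a state \(v'\) on level \(j\). By (N2), it has a lower neighbor \(u'\). Let a dot denote the partial derivative on \(O\) with respect to \(a'_{u'v'}\).

The matrices \(H'[j,k]\) do not depend on this variable. By (3.6), neither do the characteristic polynomials of \(H[j,k]\), for \(k=j,\dots,K\). Since \(x\) is regular, it follows that
\[
\dot H[j,K]=0.
\]
Differentiating (3.6) now shows that \(W_k^T\dot W_k\) commutes with \(H'[j,k]\). The latter is symmetric and, by (3.6), has simple spectrum. So \(W_k^T\dot W_k\) is symmetric. It is also antisymmetric, because \(W_k\) is orthogonal. Hence \(\dot W_k=0\).

Differentiating (3.7), we get
\[
W_ke_{v'}=P_ky,\qquad y=\dot He_{\iota u'}. \tag{3.8}
\]
The vector \(y\) does not depend on \(k\), and each \(P_ky\) has length one. Since \(P_jy\) already has length one, \(y\) vanishes above level \(j\). Thus \(W_ke_{v'}=W_je_{v'}\) for every \(k\ge j\).

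By (N1), \(H[j,j]\) and \(H'[j,j]\) are diagonal, and their spectra are simple. Equation (3.6) therefore gives \(W_je_{v'}=\pm e_v\) for a state \(v\) on level \(j\). The \(v\)-entry of (3.7) then reads
\[
H_{v,\iota u'}=\pm a'_{u'v'}.
\]
The left side is nonnegative and \(a'_{u'v'}>0\), so the sign is positive. By continuity, \(v\) is constant on \(O\). Setting \(\iota v'=v\) extends \(\iota\) bijectively to level \(j\), and the induction is complete.

For \(j=K+1\), the map \(U_K\) is a level-preserving permutation that carries \(H'\) to \(H\). By lemma 2, it carries \(q'\) to \(q\). This contradicts \((x,x')\in Z\). ∎

**Corollary 1.** *Consider the \(N\)-cube with any reaction coordinate that strictly increases when a domain unfolds. Generic reversible rates are determined, among all reversible rates on the cube, by \(\kappa\) and the law of \((\tau,n)\), up to permutations of the domains that preserve the coordinate.*

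**Proof.** Apply lemma 1 and theorem 1. An automorphism of the cube that fixes \(\emptyset\) is induced by a permutation of the domains. ∎

Multiplying all rates out of \(0\) by a common factor preserves both detailed balance and the law of \((\tau,n)\). So if \(\kappa\) is not measured, that factor is the only additional ambiguity.

### 3.3. Errors in the data

For reversible rates \(q,q'\) on \(G\), let \(\operatorname{dist}(q',q)\) be the least Euclidean distance from \(q'\) to an image of \(q\) under an automorphism of \(G\).

**Theorem 2.** *Let \(G\) be linked. For generic reversible \(q\), there are \(C,\varepsilon>0\), depending on \(q\), such that all reversible \(q'\) on \(G\) with \(|\Phi(q')-\Phi(q)|\le\varepsilon\) satisfy*
\[
\operatorname{dist}(q',q)\le C\,|\Phi(q')-\Phi(q)|. \tag{3.9}
\]

No prior bounds on \(q'\) are assumed.

**Proof.** We first exclude approximate solutions that escape to infinity or to the boundary of \(\Omega\). Put \(\bar x=x/(1+|x|)\) and
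\[
\Gamma=\{(\bar x,\Phi(x)):x\in\Omega\}.
\]
By (S3), the projection \(Y\) of \(\overline\Gamma\setminus\Gamma\) to the second factor has dimension less than \(p\). By lemmas 3 and 4, generic \(x\) is regular, satisfies theorem 1, and has \(\Phi(x)\notin Y\). Fix such an \(x\).

If no \(C,\varepsilon\) exist, there are \(x_i\in\Omega\), with rates \(q_i\), such that \(\Phi(x_i)\to\Phi(x)\) and
\[
\operatorname{dist}(q_i,q)>i\,|\Phi(x_i)-\Phi(x)|.
\]
A subsequence of \((\bar x_i,\Phi(x_i))\) converges. Its limit lies in \(\Gamma\), because \(\Phi(x)\notin Y\). Along this subsequence, \(x_i\to x^*\in\Omega\) with \(\Phi(x^*)=\Phi(x)\).

By theorem 1, \(x^*\) is an image of \(x\) under an automorphism, so it is regular. Hence \(|x_i-x^*|\le C'|\Phi(x_i)-\Phi(x)|\) for some \(C'\) and all large \(i\). The rates are smooth functions of \(x\), so this is a contradiction. ∎

**Corollary 2.** *In the setting of theorem 2, let \(\widehat\Phi\) be the empirical version of (2.3) from \(L\) independent excursions, with \(\kappa\) known. Choose any reversible \(\hat q\) on \(G\) for which \(|\Phi(\hat q)-\widehat\Phi|\) is within \(1/L\) of its infimum. Then \(\operatorname{dist}(\hat q,q)\to0\) almost surely, and \(\sqrt L\,\operatorname{dist}(\hat q,q)\) is bounded in probability.*

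**Proof.** We have \(|\Phi(\hat q)-\Phi(q)|\le2|\widehat\Phi-\Phi(q)|+1/L\). All moments of \(\tau\) are finite. Apply the law of large numbers, the central limit theorem and (3.9). ∎

### 3.4. Inference without detailed balance

We now allow arbitrary positive rates on the \(N\)-cube, with \(h(v)=|v|\). There are \(N2^N\) unknowns, and (2.3) has only
\[
2\sum_k\nu_k=(N+2)2^N-2(N+1)
\]
entries. The ratio of these numbers tends to one, so little of the data is redundant.

We first describe a reduced model that keeps only excursions going straight up and straight down. Fix \(1\le j\le N\). The parameters are:

- distinct numbers \(d_v\) for \(|v|\ge j\), forming a diagonal matrix \(D_i\) on each level \(i\);
- row vectors \(\alpha,\beta\) indexed by level \(j\);
- matrices \(A_i,B_i\) for \(j\le i<N\), with rows on level \(i\) and columns on level \(i+1\), supported on the edges.

Set \(\alpha_j(s)=\alpha\) and \(\beta_j(s)=\beta\), and define
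\[
\begin{gathered}
\alpha_{i+1}(s)=\alpha_i(s)(s-D_i)^{-1}A_i,\qquad \beta_{i+1}(s)=\beta_i(s)(s-D_i)^{-1}B_i,\\
F_k(s)=\alpha_k(s)(s-D_k)^{-1}\beta_k(s)^T.
\end{gathered} \tag{3.10}
\]
Let \(\alpha(v;s)\) and \(\beta(v;s)\) be the \(v\)-entries of \(\alpha_{|v|}(s)\) and \(\beta_{|v|}(s)\).

**Lemma 5.** *For generic parameters, the only variation of \((\alpha,\beta,A,B)\), with \(d\) fixed, that satisfies*
\[
\delta F_k\equiv0\quad(k\ge j),\qquad \delta\alpha(v;d_v)=\delta\beta(v;d_v)=0\quad(|v|\ge j) \tag{3.11}
\]
*is zero.*

The proof is in the appendix. There and below, we use the following *limit principle*. Suppose that linear combinations of the equations of a homogeneous linear system converge, as a parameter tends to a limit, to a system with only the zero solution. Then the original system has only the zero solution near that limit. Otherwise, solutions of length one would accumulate at a nonzero solution of the limiting system. If the coefficients are rational in the parameters, the conclusion extends to generic parameters.

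**Theorem 3.** *On the \(N\)-cube with \(h(v)=|v|\), generic positive rates share \(\kappa\) and the law of \((\tau,n)\) with only finitely many positive rate vectors on the cube. If \(N\ge2\), none of these obeys detailed balance.*

**Proof.** Consider all matrices \(H\) with free diagonal entries \(d_v\), \(v\in V\), and two free entries on each edge. They form a space of dimension \(N2^N+|V|\). Define \(f_k\) by the right side of (2.2), with \(H\) in place of \(Q\), and put \(f_0=0\).

Multiply all off-diagonal entries by \(t\), and expand the resolvents as sums over walks. An excursion that reaches level \(k\) has at least \(2k\) steps, with equality exactly when it goes straight up and straight down. For \(s\) different from all \(d_v\), this gives
\[
f_k(s)-f_{k-1}(s)=t^{2k}\big(F_k(s)+O(t)\big), \tag{3.12}
\]
analytically in the unscaled entries. Here \(F_k\) is given by (3.10) with \(j=1\), with \(\alpha=(H_{0v})\), \(\beta=(H_{v0})\), \((A_i)_{uv}=H_{uv}\) and \((B_i)_{uv}=H_{vu}\).

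Consider variations of the unscaled entries that satisfy \(\delta f_k\equiv0\) for all \(k\), together with the \(|V|\) extra equations
\[
\delta\alpha(v;s)\big|_{s=d_v}=0. \tag{3.13}
\]
By (3.12), the limiting system as \(t\to0\) consists of (3.13) and \(\delta F_k\equiv0\).

Generically \(\alpha(v;d_v)\beta(v;d_v)\ne0\), as one sees by taking positive edge entries and \(d_v\) increasing with the level. The double pole of \(\delta F_{|v|}\) at \(d_v\) then gives \(\delta d_v=0\). The simple pole and (3.13) give \(\delta\beta(v;d_v)=0\). By lemma 5, the variation is zero.

By the limit principle, the solutions of \(\delta f_k\equiv0\) generically form a space of dimension at most \(|V|\). By (2.4), the differential of \(H\mapsto\Phi\) generically has rank at least \(N2^N\).

For \(H\) near a generator with positive rates, solve \(\sum_wH_{vw}\psi_w=0\) for \(v\in V\), with \(\psi_0=1\). Then \(q_{uv}=H_{uv}\psi_v/\psi_u\) are positive rates. They depend smoothly on \(H\) and have the same \(f_k\). So the rational map \(q\mapsto\Phi(q)\) has rank \(N2^N\) somewhere, and is generically an immersion.

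Let \(S\) be the set of rates where it is not an immersion. If \(N\ge2\), add to \(S\) all reversible rates, whose dimension (1.1) is less than \(N2^N\). By lemma 3, generic \(q\) satisfies \(\Phi(q)\notin\Phi(S)\). The fiber through \(q\) then avoids \(S\). It is discrete and semialgebraic, hence finite. ∎

Some ambiguity beyond relabeling is unavoidable here. Formula (2.2) is unchanged by transposition and by diagonal similarity, so a chain and its time reversal have the same data.

### 3.5. Algorithm details

In general, the rates are found by moment matching, as in corollary 2. There is also a direct method when each level \(k\ge2\) contains one state and \(x\) is cyclic. It does not require the graph to be known.

Let the state on level \(k\) have diagonal entry \(d\), coupling \(c\) to state \(0\), and coupling vector \(a\) to levels \(1,\dots,k-1\). Put \(\chi_k(s)=\det(s-H[1,k])\). Block inversion in (2.5) gives
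\[
(f_k-f_{k-1})\frac{\chi_k}{\chi_{k-1}}=g_k^2,\qquad g_k(s)=c+b_{k-1}^T(s-H[1,k-1])^{-1}a. \tag{3.14}
\]
The resolvent has nonnegative entries for \(s>0\), so \(g_k\) is the nonnegative square root there. This leads to a version of the telescopic construction of [12], in which the amplitudes supply the signs.

**Algorithm 1.** Inference when levels \(2,\dots,K\) have one state each

**Input:** \(f_1,\dots,f_K\) in lowest terms. By cyclicity, their monic denominators are the \(\chi_k\).

1. Read level 1 from \(f_1(s)=\sum_va_{0v}^2/(s-d_v)\).
2. For \(k=2,\dots,K\):
   - Compute \(g_k\) from (3.14), and the orthonormal eigenpairs \((\theta_i,\xi_i)\) of \(H[1,k-1]\).
   - Set \(c=g_k(\infty)\) and \(a=\sum_i\xi_i\operatorname{Res}_{\theta_i}g_k/\langle b_{k-1},\xi_i\rangle\).
   - Set \(d\) to the sum of the roots of \(\chi_k\) minus the sum of the roots of \(\chi_{k-1}\).
3. Compute the rates from (2.7) and (2.6).

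**Output:** The graph and its rates.

## 4. Examples

**Example 1. Protein with two unequal domains.** Suppose that
\[
f_1=\frac1{s+2}+\frac1{s+3},\qquad f_2=\frac{(s+1)(2s+5)}{s^3+6s^2+9s+1}.
\]
Algorithm 1 gives \(g_2=f_1\), so \(c=0\), \(a=(1,1)^T\) and \(d=-1\). On the states \(0,1,2,12\), equation (2.7) gives \(\psi=(1,3,2,5)\). The network is a loop, with the following rates.

| Transition | Unfolding rate | Folding rate |
|---|---|---|
| \(0\leftrightarrow1\) | \(3\) | \(1/3\) |
| \(0\leftrightarrow2\) | \(2\) | \(1/2\) |
| \(1\leftrightarrow12\) | \(5/3\) | \(3/5\) |
| \(2\leftrightarrow12\) | \(5/2\) | \(2/5\) |

**Example 2. Intermediates and buried domains.** Let each domain pass through several stages, with the coordinate increasing at each step. Some steps may become available only after others. Assume (N2), and assume that any collection of unfolding steps available in a state can be carried out in any order. The paths (2.1), formed from the available steps, show that the network is linked. Theorems 1 and 2 therefore apply.

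**Example 3. Coarsely measured maxima.** On the reversible \(N\)-cube, suppose that \(n\) is only known to lie in one of \(r\) intervals. The data then consist of \(r\) of the functions \(f_k\), which are described by at most \(2r(2^N-1)\) moments. If \(r\le(N+2)/4\), this is less than (1.1). By (S3), generic rates are then not even isolated among the solutions. So the number of distinguishable maximal sites must grow linearly with \(N\), and corollary 1 shows that \(N\) suffice.

**Example 4. Failure of uniqueness.** Genericity cannot be dropped. Take two domains, and give states \(1\) and \(2\) the same folding rate and the same unfolding rate. Split the rates out of \(0\), and those out of \(12\), in the ratio \(\rho:(1-\rho)\). Detailed balance holds, and the number of unfolded domains is a birth-death chain that does not depend on \(\rho\).

Some condition on the graph is also necessary. Take two levels with \(m\) states each. Join \(0\) to all of level 1, and all of level 1 to all of level 2. There are \(m^2+3m\) parameters and \(6m\) moments in (2.3), so generic uniqueness fails for \(m\ge4\).

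## 5. Conclusions

Extinction times and maximal sites determine much more than a birth-death chain. Together with \(\kappa\), they determine generic reversible rates on every linked network, including all free energies and barriers of a protein whose domains unfold in any order. They also select the graph among networks with no more parameters. Without detailed balance, generic rates on the cube are determined up to a finite set when the coordinate counts unfolded domains.

Several questions remain. The constants in theorem 2 depend on the rates, and we expect poor conditioning for large \(N\). We have no efficient algorithm when many states share a level. Special families, such as exactly independent domains, have measure zero and need a separate argument. Finally, we do not know whether the finite set in theorem 3 consists only of relabelings of the chain and of its time reversal.

## Appendix

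**Proof of lemma 5.** We use downward induction on \(j\). On level \(j\), equations (3.11) say that \(\delta\alpha=\delta\beta=0\). This proves the case \(j=N\). Now let \(j<N\).

### A.1. Separating the lowest level

Replace \((D_j,\alpha,\beta)\) by \((\Lambda D_j,\Lambda\alpha,\Lambda\beta)\), and let \(\Lambda\to\infty\). By the limit principle, it suffices to show that the limiting equations force the variation to vanish.

At fixed \(s\),
\[
\alpha_{j+1}(s)=\alpha(s/\Lambda-D_j)^{-1}A_j\ \longrightarrow\ -\alpha D_j^{-1}A_j,
\]
and similarly for \(\beta_{j+1}(s)\). The equations above level \(j\) therefore converge to (3.11) for \(j+1\), with initial vectors \(-\alpha D_j^{-1}A_j\) and \(-\beta D_j^{-1}B_j\). These vectors can take any values, so the induction hypothesis applies generically. It gives \(\delta A_i=\delta B_i=0\) for \(i>j\), and
\[
\alpha D_j^{-1}\delta A_j=0,\qquad \beta D_j^{-1}\delta B_j=0. \tag{A.1}
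\]

Next take \(s=\Lambda\zeta\), with \(\zeta\neq0\) fixed outside the spectrum of \(D_j\). For \(k>j\),
\[
(\Lambda\zeta)^{2(k-j)-1}F_k(\Lambda\zeta)\ \longrightarrow\ \alpha(\zeta-D_j)^{-1}M^k(\zeta-D_j)^{-1}\beta^T,
\]
where \(M^k=A_j\cdots A_{k-1}(B_j\cdots B_{k-1})^T\). Derivatives with respect to \(A\) and \(B\) converge too. So the variation of the right side vanishes identically in \(\zeta\). For each state \(u\) on level \(j\), its double and simple poles at \(d_u\) give
\[
\delta M^k_{uu}=0, \tag{A.2}
\]
\[
\sum_{w\ne u}\frac1{d_u-d_w}\Big(\frac{\alpha(w)}{\alpha(u)}\,\delta M^k_{wu}+\frac{\beta(w)}{\beta(u)}\,\delta M^k_{uw}\Big)=0. \tag{A.3}
\]
Here \(\alpha(w)\) and \(\beta(w)\) are the entries of \(\alpha\) and \(\beta\). It remains to show that (A.1)–(A.3) generically force \(\delta A_j=\delta B_j=0\).

### A.2. Ordering the states within the level

Order the \(j\)-element sets by \(\omega(u)=\sum_{i\in u}2^i\). The first is \(u_*=\{1,\dots,j\}\). Put
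\[
\alpha(u)=\eta^{2\omega(u)},\qquad \beta(u)=\eta^{\omega(u)},
\]
and apply the limit principle as \(\eta\to0\). After rescaling, (A.1) says in the limit that row \(u_*\) of both \(\delta A_j\) and \(\delta B_j\) vanishes.

Fix \(u\ne u_*\). Let \(i_1<\dots<i_m\) be its missing elements, where \(m=N-j\). For \(k=j+l\), only states \(w\) with \(|w\setminus u|\le l\) contribute to (A.3), since \(w\) and \(u\) must lie below a common state on level \(k\). Let \(w_l\) be the first of these states. It has two properties.

- It precedes \(u\), because some element of \(u\) can be replaced by a smaller one.
- It satisfies \(w_l\subset u\cup\{i_1,\dots,i_l\}\). Otherwise it contains some \(i_r\) with \(r>l\) and omits one of \(i_1,\dots,i_l\), and exchanging these would lower \(\omega\).

The exponent \(2(\omega(w_l)-\omega(u))\) is negative and is strictly smaller than every other exponent of \(\eta\) in (A.3). The limiting equations are therefore
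\[
\delta M^{j+l}_{w_lu}=0,\qquad l=1,\dots,m. \tag{A.4}
\]

We now argue by induction along the order. Suppose that the rows of \(\delta A_j\) and \(\delta B_j\) preceding \(u\) vanish. Let \(y\) be row \(u\) of \(\delta B_j\), with entry \(y_l\) at \(u\cup\{i_l\}\). Equations (A.4) become
\[
\sum_{|v|=j+l}(A_j\cdots A_{j+l-1})_{w_lv}\,(yB_{j+1}\cdots B_{j+l-1})_v=0,\qquad l=1,\dots,m. \tag{A.5}
\]

This square system is invertible for generic \(A,B\). To check this at one point, set all edge entries of the \(A_i\) to one. Set the entries of \(B_i\), \(i>j\), to one on the paths (2.1) and to zero elsewhere. Equation \(l\) then involves only \(y_l,\dots,y_m\). The coefficient of \(y_l\) is the number of rising paths from \(w_l\) to \(u\cup\{i_1,\dots,i_l\}\), which is \(l!\). Hence \(y=0\) for generic \(A,B\).

With row \(u\) of \(\delta B_j\) equal to zero, (A.2) is a system of the form (A.5) for row \(u\) of \(\delta A_j\). The roles of \(A\) and \(B\) are exchanged, and every \(w_l\) is replaced by \(u\). The same check shows that it is generically invertible.

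Only finitely many determinants occur, and they do not depend on \(\eta\). Generic \(A,B\) make all of them nonzero. Thus \(\delta A_j=\delta B_j=0\). ∎
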